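# The Optimal Rate of Copula-Based Regression Can Depend on the Arithmetic of the Copula Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression estimators built from a parametric copula and empirical margins converge at the root-$n$ rate. We show that this rate is not always optimal, and we find the optimal rate in a classical family. Suppose that the response lies in $[0,1]$, that the margins are continuous and otherwise unknown, and that the copula is the diagonal band copula with parameter $\theta$ in a compact subset of $(0,1)$. The minimax mean squared error for the regression function at a point is then of exact order
$$\frac{\log n}{n^{4/3}}+\max_{q\ge1}\frac1{nq^2+n^{5/3}\langle q\theta\rangle^2},$$
where $\langle\cdot\rangle$ is the distance to the nearest integer. In particular, root-$n$ is optimal if and only if $\theta$ is rational. The lower bound holds with $\theta$ known, and one estimator attains it without knowing $\theta$. The band density is discontinuous, but we obtain the same rate in a two-covariate model that satisfies the regularity conditions of Noh, El Ghouch and Bouezmarni at the point of interest.

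## 1 Introduction

Let $Y$ be a response and $X$ a covariate, with continuous distribution functions $F_0$ and $F_1$. If the copula density of $(Y,X)$ is $c_\theta$, the regression function is
$$m(x)=\int_0^1F_0^{-1}(v)\,c_\theta(v,F_1(x))\,dv. \tag{1}$$
Noh, El Ghouch and Bouezmarni (2012), hereafter NEB, estimate (1) and its multivariate version by substituting estimates of $\theta$ and of the margins. They prove asymptotic normality at the root-$n$ rate. Since (1) involves the value at one point of a completely unknown distribution function, it is natural to expect that only the asymptotic variance can be improved.

Related work agrees with this expectation. Chen, Fan and Tsyrennikov (2006) show that a smooth parametric copula can reduce the variance of estimators of the margins, still at the root-$n$ rate. The plug-in method has been extended to quantiles (Noh, El Ghouch and Van Keilegom, 2015) and to estimating equations (Nagler and Vatter, 2024). Its misspecification is studied by Dette, Van Hecke and Volgushev (2014) and by Dette and Dörr (2026). We know of no earlier result that gives a faster rate for (1) with unrestricted continuous margins.

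We study the diagonal band copula of Cooke and Waij (1986); see also Ferguson (1995). Let $\tau(s)$ be the distance from $s$ to $2\mathbb Z$. Take $U$ uniform on $[0,1]$, add independent noise uniform on $[-\theta,\theta]$, and apply $\tau$ to obtain $V$. The density of $(V,U)$ is
$$c_\theta(v,u)=\frac{I(|u-v|\le\theta)+I(u+v\le\theta)+I(u+v\ge2-\theta)}{2\theta}. \tag{2}$$
For a response in $[0,1]$ and $\theta$ bounded away from $0$ and $1$, we prove that the minimax mean squared error for $m(x)$, over all continuous margins, has the order of
$$r_n(\theta)=\frac{\log n}{n^{4/3}}+\max_{q\in\mathbb N,\ q\ge1}\frac1{nq^2+n^{5/3}\langle q\theta\rangle^2}. \tag{3}$$
Two examples show the range of this formula.

- If $\theta=p/q$ in lowest terms, the risk is eventually of order $1/(nq^2)$.
- If $\theta=(\sqrt5-1)/2$, the risk is of order $n^{-4/3}\log n$, whereas the plug-in estimator still converges only at the root-$n$ rate.

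The mechanism is as follows. On the scale of $F_0$, the band above any covariate value has width $2\theta$, reflections included. Measured with an empirical distribution function whose error is $b$, it has width $2\theta+b(u+\theta)-b(u-\theta)$. The edges of the band can be located very accurately, so the data reveal this difference of errors. The difference operator multiplies the $k$-th sine coefficient of $b$ by $2\sin\pi k\theta$. Hence the error can be removed, except at frequencies that are very high or for which $k\theta$ is close to an integer.

Several ingredients have precedents. Small divisors of this type occur in the Dirichlet problem for the wave equation (John, 1941). The closest statistical result is that of Johnstone and Raimondo (2004), who relate minimax rates in boxcar deconvolution to Diophantine approximation through sums similar to ours. They have Gaussian noise, a known boxcar and a smoothness class, and their rates are slower than root-$n$. Here the function being recovered is the sampling error itself, so no smoothness is needed. The fact that linear functionals of a boundary can be estimated faster than the boundary goes back to Korostelev and Tsybakov (1993); see also Reiß and Selk (2017).

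The lower bound cannot use Fisher information directly, because the density jumps. We adapt the van Trees inequality (Gill and Levit, 1995) to a perturbation that depends on the latent sample and never moves an observation across a jump. Configuration-dependent shifts are an idea from the study of hard-core systems (Richthammer, 2007; Miloš and Peled, 2015). We also reduce the problem to ranks by Ramsey's theorem, in the manner of Moran, Snir and Manber (1985).

Section 2 sets out the model and constructs the estimator. Section 3 states the minimax results for one and for two covariates. Section 4 treats the plug-in estimator, and Section 5 concludes. The proofs are in the Appendix.

## 2 Theoretical Background

We observe $n$ independent copies $(Y_i,X_i)$ of $(Y,X)$ and write $V_i=F_0(Y_i)$ and $U_i=F_1(X_i)$. Fix $\theta_*\in(0,1/2)$ and put $\Theta=[\theta_*,1-\theta_*]$.

**Assumption M:** The margins are continuous, $0\le Y\le1$, and $\theta\in\Theta$.

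**Notations:**

- $K=n^{1/3}$, $h=n^{-1/3}$ and $\delta=n^{-2/3}$, so that $nh\delta=1$.
- $s_k(v)=\sqrt2\sin\pi kv$ and $\varphi_k(u)=\sqrt2\cos\pi ku$ for $k\ge1$. The norm of $L^2[0,1]$ is $\|\cdot\|$.
- A function $b$ on $[0,1]$ vanishing at both ends is extended to be odd and $2$-periodic. We put $Db(u)=b(u+\theta)-b(u-\theta)$, so that
$$Ds_k=2\sin(\pi k\theta)\,\varphi_k. \tag{4}$$
- $w_k=(k^2+K^2\sin^2\pi k\theta)^{-1}$ and $S=\sum_{k\ge1}w_k$.
- Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\theta_*$, and $n$ exceeds a threshold depending only on $\theta_*$.

The density (2) jumps along the graphs of $v_\pm(u)=\tau(u\pm\theta)$. These graphs form a tilted rectangle inscribed in the unit square, and
$$v_+(u)-v_-(u)=2\min(u,1-u,\theta,1-\theta). \tag{5}$$
The density is $1/(2\theta)$ inside the rectangle. It is $0$ beyond the sides of slope $1$, and $1/\theta$ beyond the sides of slope $-1$.

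To construct the estimator, divide the sample into four blocks, numbered $0$ to $3$, of size $n_0=\lfloor n/4\rfloor$. Let $\nu=n/8$, draw independent Poisson$(\nu)$ variables $N_1,N_2,N_3$, and retain the first $N_j$ observations of block $j$. If some $N_j\notin[\nu/2,n_0]$, return $0$. This randomization can be averaged out without increasing the risk.

*Step 1: preliminary estimates.* Let $x_1<\dots<x_{n_0}$ be the covariates of block $0$, and put $t_i=(i-1/2)/n_0$. Direct integration gives $\mathbb E(V-U)^2=\theta^2/3-\theta^3/6$. Choose $\tilde\theta\in\Theta$ for which this expression is closest to the mean squared difference of the normalized ranks in block $0$.

Let $\nu G_1(x)$ count the retained covariates of block $1$ that are at most $x$. Let $\nu G_0(y)$ count the retained responses of block $2$ that are at most $y$. Then $G=\nu G_0/N_2$ is an empirical distribution function.

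*Step 2: the edges.* Call $i$ *regular* if $t_i$ is at distance at least $11h$ from $\{0,\tilde\theta,1-\tilde\theta,1\}$. For regular $i$ and each sign $\pm$, let $\sigma=\sigma_{i,\pm}=\tau'(t_i\pm\tilde\theta)\in\{-1,1\}$. Select the retained points of block $3$ with $|G_1(X_l)-G_1(x_i)|\le h$, and set
$$Z_l=G_0(Y_l)-\sigma\{G_1(X_l)-G_1(x_i)\},\qquad
\Gamma(z)=\pm\sigma\Big[\#\{l:Z_l\le z\}-2h\nu\,\frac{2-\sigma}{4\tilde\theta}\,z\Big].$$
Let $\hat z_{i,\pm}$ maximize $\Gamma$ over $|z-\tau(t_i\pm\tilde\theta)|\le h$. Here and below we take the smallest maximizer of the upper semicontinuous version. Put
$$g_{i,\pm}=\frac{\nu}{N_2}\{\hat z_{i,\pm}-\beta_{\pm,\sigma}(\tilde\theta,\tilde\theta)\}.$$
The centring constant $\beta_{\pm,\sigma}$ is defined in (9). It does not involve the margins and can be simulated.

*Step 3: the width.* For regular $i$, set
$$\hat H_i=1+\sigma_{i,+}(g_{i,+}-1)-\sigma_{i,-}\,g_{i,-}.$$
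For any other $i$, copy the value at a nearest regular index. Write $\hat J(\varphi)=n_0^{-1}\sum_i\varphi(t_i)\hat H_i$.

*Step 4: corrected margins.* With $\mathcal K=\{k\ge1:k\le K|\sin\pi k\tilde\theta|\}$, define
$$\hat b=\sum_{k\in\mathcal K}\frac{\hat J(\varphi_k)}{2\sin\pi k\tilde\theta}\,s_k,\qquad \hat F_0=G-\hat b\circ G,\qquad \hat\theta=\hat J(1)/2.$$
Truncate $\hat F_0$ to $[0,1]$ and $\hat\theta$ to $\Theta$. Since (2) is symmetric, exchanging $X$ and $Y$ gives $\hat F_1$. The estimator is
$$\hat m(x)=\int_0^1\int_{\hat F_0(y)}^1c_{\hat\theta}(v,\hat F_1(x))\,dv\,dy. \tag{6}$$

## 3 Main Results

### 3.1 Single covariate case ($d=1$)

Fix $x\in\mathbb R$ and let the copula be (2). Define
$$R_n(\theta)=\inf_T\ \sup_{F_0,F_1}\ \mathbb E\{T-m(x)\}^2.$$
The supremum is over the margins allowed by Assumption M. The infimum is over all estimators, including those that use $\theta$.

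**Theorem 3.1** *Under Assumption M, uniformly in $\theta\in\Theta$,*
$$r_n(\theta)\lesssim R_n(\theta)\le\sup_{F_0,F_1}\mathbb E\{\hat m(x)-m(x)\}^2\lesssim r_n(\theta).$$

Thus (6) is rate optimal at all $\theta\in\Theta$ simultaneously, although it never decides whether $\theta$ is rational.

**Corollary 3.2** *Fix $\theta\in\Theta$.*

1. *If $\theta=p/q$ in lowest terms, then $R_n(\theta)\asymp1/(nq^2)$ for $n$ beyond a threshold depending on $q$. The constants do not depend on $p$ or $q$.*
2. *If $\theta$ is irrational, then $nR_n(\theta)\to0$. Let $\mu\in[2,\infty]$ be its irrationality exponent, the supremum of the $a$ such that $\langle q\theta\rangle<q^{1-a}$ for infinitely many $q$. Then*
$$\limsup_{n\to\infty}\frac{\log R_n(\theta)}{\log n}=-1-\frac2{3\mu}.$$
3. *If $\inf_qq\langle q\theta\rangle>0$, as for quadratic irrationals, then $R_n(\theta)\asymp n^{-4/3}\log n$, with constants depending on $\theta$. For Lebesgue almost every $\theta$, $R_n(\theta)=n^{-4/3}(\log n)^{1+o(1)}$.*

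### 3.2 Multiple covariate case ($d=2$)

Assumption C of NEB consists of moment and tail conditions, together with continuity of the first derivatives of the copula density. Continuity is required for all response values and for covariate values near the point of interest. The density (2) violates it.

With one covariate, this assumption essentially excludes a faster rate. Suppose that the density is also positive on the strip concerned, and that (1) has a nonzero derivative with respect to $F_1(x)$. Replace $F_1$ by $F_1+n^{-1/2}\psi\circ F_1$, where $\psi$ is a smooth bump at $F_1(x)$. The density of one observation changes by a factor $1+O(n^{-1/2})$, and $m(x)$ moves by order $n^{-1/2}$. The two-point method then gives a root-$n$ lower bound.

With two covariates this argument fails, because observations far from the point of interest share its margins. Let $(Y,X_1,X_2)$ have the copula density
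$$c(v,u_1,u_2;\theta)=\begin{cases}c_\theta(v,u_1),&u_2\le1/2,\\ p_\theta(v,u_1):=1+(1-\theta)(1-2v)(1-2u_1),&u_2>1/2.\end{cases} \tag{7}$$
The covariates are independent. Fix $\boldsymbol x=(x_1,x_2)$ and consider margins with $0<F_1(x_1)<1$ and $1/2<F_2(x_2)<1$. The regression function is then of Farlie–Gumbel–Morgenstern form, which is the first example in NEB:
$$m(\boldsymbol x)=\int_0^1\{1-F_0(y)\}\big[1+(1-\theta)\{2F_1(x_1)-1\}F_0(y)\big]\,dy. \tag{8}$$
Assumption C holds at $\boldsymbol x$, since $Y$ is bounded and (7) is a polynomial for $u_2>1/2$.

**Theorem 3.3** *In model (7), under Assumption M and over the margins just described, the minimax mean squared error for $m(\boldsymbol x)$ is of order $r_n(\theta)$, uniformly in $\theta\in\Theta$. The lower bound holds with $\theta$ known, and the upper bound is attained without knowledge of $\theta$.*

## 4 Consideration of the Plug-in Estimator

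With one covariate, the estimator of NEB is
$$\check m(x)=n^{-1}\sum_{i=1}^nY_i\,c_{\check\theta}(\check F_0(Y_i),\check F_1(x)),$$
where $\check F_0$ is the empirical distribution function. With several covariates the weights are normalized to sum to one. Their Assumption A asks that the estimated covariate margins be within $o_p(n^{-1/2})$ of the empirical ones. Their Assumption B asks that $\check\theta-\theta=n^{-1}\sum_i\eta_i+o_p(n^{-1/2})$, where $\eta_i$ is a centred, square integrable function of the $i$-th observation on the uniform scale. In both of our models, inverting Spearman's rho between the response and the first covariate gives such a $\check\theta$.

**Theorem 4.1** *In model (2), or in model (7) at a point as in Section 3.2, let $Y$ be uniform on $[0,1]$ and let Assumptions A and B of NEB hold. For every value in $(0,1)$ of $F_1$ at the point of interest, with at most one exception, $\sqrt n(\check m-m)$ has a nondegenerate normal limit.*

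The ratio of the maximal risk of $\check m$ to the minimax risk therefore tends to infinity at every irrational $\theta$. For almost every $\theta$ it is at least $n^{1/3}/(\log n)^{1+o(1)}$. In model (7) this happens while all the hypotheses of Theorem 3.2 of NEB are satisfied.

## 5 Conclusion and Future Works

Unknown margins do not by themselves limit copula-based regression to the root-$n$ rate. For the diagonal band copula the attainable gain is determined by rational approximation of the parameter, and the minimax risk is never of smaller order than $n^{-4/3}\log n$.

Our results concern rates under a correctly specified copula. The estimator was designed for the proof, and we have not studied it numerically. The lower bound uses very irregular covariate distributions, so the rates over classes of smooth margins remain to be found. It would also be interesting to treat curved discontinuities, where the shift by $2\theta$ is replaced by a nonlinear circle map.

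## Appendix

### An arithmetic lemma

**Lemma A.1** *We have $S\asymp nr_n(\theta)$. In particular, $S\gtrsim h\log n$.*

*Proof.* Put $\ell_k=\max(k,K\langle k\theta\rangle)$, $\ell=\min_k\ell_k$ and $\mathcal N(t)=\#\{k\ge1:\ell_k\le t\}$. Then $S\asymp\sum_k\ell_k^{-2}=2\int_\ell^\infty\mathcal N(t)t^{-3}dt$. We must show that this has the order of $\ell^{-2}+K^{-1}\log K$.

For $t\le K$, divide $\mathbb R/\mathbb Z$ into $\lceil K/t\rceil$ equal arcs. One arc contains $k\theta$ for at least $t^2/(2K)$ integers $0\le k\le t$. Taking differences gives $\mathcal N(t)\ge t^2/(2K)-1$. Integration over $[2\sqrt K,K]$ yields $S\gtrsim K^{-1}\log K$. The bound $S\gtrsim\ell^{-2}$ is immediate.

Each $k$ counted by $\mathcal N(t)$ gives a point in $[-t,t]^2$ of the lattice $\{(k,K(k\theta-j)):k,j\in\mathbb Z\}$, whose covolume is $K$. If these points lie on one line through the origin, there are at most $t/\ell$ of them. Otherwise, the convex hull of these points and the origin splits into at least $\mathcal N(t)-1\ge\mathcal N(t)/2$ lattice triangles, each of area at least $K/2$. Hence $\mathcal N(t)\lesssim t/\ell+t^2/K$. Use this bound for $t\le K$, and $\mathcal N(t)\le t$ for $t>K$. ∎

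### Proof of Theorem 3.1: upper bound

Steps 1–4 use only comparisons, so we may take both margins uniform when studying $\hat F_0$ and $\hat\theta$. Write $u_i$ for $x_i$. Extending the blocks if necessary, we regard the retained points of blocks $1$, $2$ and $3$ as independent Poisson processes.

Call an event *negligible* if its probability is smaller than every power of $1/n$. All our estimates are bounded by powers of $n$, so such events do not affect the bounds. The event that some $N_j\notin[\nu/2,n_0]$ is negligible.

The derivative of $\theta^2/3-\theta^3/6$ is at least $\theta_*/6$ on $\Theta$. By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities,
$$\Lambda=1+\sqrt n\,\big(|\tilde\theta-\theta|+\max_i|u_i-t_i|\big)$$
has uniformly sub-Gaussian tails. We condition on block $0$ and may assume that $|\tilde\theta-\theta|+\max_i|u_i-t_i|\le h/8$. Put
$$b(v)=G(v)-v,\qquad H(u)=2\theta\int c_\theta(v,u)\,dG(v).$$
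For each $u$, almost surely,
$$H(u)=2\theta+Db(u)=1+v_+'(u)\{G(v_+(u))-1\}-v_-'(u)G(v_-(u)),$$
where the last expression applies for $u\notin\{\theta,1-\theta\}$.

**Lemma A.2** *Let $\varphi$ be a linear combination of $1$ and the $\varphi_k$ with $k\le K$, whose coefficients may depend on block $0$. Conditionally on block $0$,*
$$\mathbb E\Big\{\hat J(\varphi)-\int_0^1\varphi H\Big\}^2\lesssim\Lambda^2n^{-5/3}\|\varphi\|^2 .$$

*Proof.* (a) *Localization.* Fix a regular $i$ and a sign. Put $u=u_i$, $v=v_\pm(u)$ and $z_*=G_0(v)$. The point $u$ is at least $10h$ from $\{0,\theta,1-\theta,1\}$, and $\sigma$ is the true slope of $v_\pm$ at $u$. By (5), the box
$$\mathcal B=[u-2h,u+2h]\times[v-4h,v+4h]$$
lies in the unit square and meets only one side of the rectangle.

Let $\Gamma^\circ$ be $\Gamma$ computed from the block-$3$ points in $\mathcal B$ only. Let $z_*+\varepsilon_{i,\pm}$ maximize $\Gamma^\circ$ over $|z-z_*|\le2h$. Then $\varepsilon_{i,\pm}$ depends only on block $3$ in $\mathcal B$ and on blocks $1$ and $2$ in the two projections of $\mathcal B$. By translation invariance, its law depends only on $n$, $\theta$, $\tilde\theta$ and the two signs. Define
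$$\beta_{\pm,\sigma}(\theta,\tilde\theta)=\mathbb E\,\varepsilon_{i,\pm}. \tag{9}$$

(b) *Moments.* Let
$$\Delta=\sup_{|s|\le2h}|G_1(u+s)-G_1(u)-s|+\sup_{|s|\le4h}|G_0(v+s)-G_0(v)-s|.$$
Since $\sqrt{h/n}=\delta$, the exponential maximal inequality for Poisson processes shows that $\Delta/\delta$ has uniformly exponential tails. Condition on blocks $1$ and $2$, with $\Delta\le h/2$. The selected abscissae range over an interval of length $2h+O(\Delta)$. The $Z_l$ form a Poisson process, and $Z_l-z_*$ is within $\Delta$ of $V_l-v_\pm(U_l)$.

The level $(2-\sigma)/(4\tilde\theta)$ lies between the two values of $c_\theta$ in $\mathcal B$ and is bounded away from both. Also, $\pm\sigma$ is the sign of the value below the edge minus the value above it. Hence there are constants $C_1,C_2>0$ such that, for $|z|\le2h$,
$$\mathbb E\{\Gamma^\circ(z_*+z)-\Gamma^\circ(z_*)\}\le(-C_1|z|+C_2\Delta)/\delta .$$
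The expected number of $Z_l$ between $z_*$ and $z_*+z$ is $O((|z|+\Delta)/\delta)$. For $a\ge\delta+2C_2\Delta/C_1$, the same maximal inequality therefore bounds the probability of $a\le|\varepsilon_{i,\pm}|\le2a$ by $2e^{-C_3a/\delta}$, with $C_3>0$. Summing over dyadic $a$ and averaging over $\Delta$ shows that $\varepsilon_{i,\pm}/\delta$ has uniformly exponential tails.

(c) *Comparison with the estimator.* Outside a negligible event, $G_0$ and $G_1$ are uniformly within $h/8$ of the identity, and all $|\varepsilon_{i,\pm}|\le h/2$. Then $\Gamma-\Gamma^\circ$ is constant on a neighbourhood of $[z_*-2h,z_*+2h]$. The search interval of Step 2 lies in this interval and contains $z_*+\varepsilon_{i,\pm}$. Thus $\hat z_{i,\pm}=z_*+\varepsilon_{i,\pm}$.

In coordinates centred at $(u,v)$, replacing $\theta$ by $\tilde\theta$ changes only the two intensity levels of block $3$. The squared Hellinger distance between the two Poisson laws on $\mathcal B$ is $O(nh^2|\tilde\theta-\theta|^2)=O(h^2\Lambda^2)$. By (b) and the Cauchy–Schwarz inequality,
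$$|\beta_{\pm,\sigma}(\theta,\tilde\theta)-\beta_{\pm,\sigma}(\tilde\theta,\tilde\theta)|\lesssim\delta h\Lambda=\Lambda/n.$$
Moreover, $\nu/N_2-1$ is $O(n^{-1/2})$ in $L^4$ on $\{N_2\ge\nu/2\}$. It follows that, up to a term of order $\Lambda/n$ in $L^2$,
$$\hat H_i-H(u_i)=\sigma_{i,+}(\varepsilon_{i,+}-\mathbb E\varepsilon_{i,+})-\sigma_{i,-}(\varepsilon_{i,-}-\mathbb E\varepsilon_{i,-}).$$

(d) *Summation.* Two of the $\varepsilon$'s are independent unless their boxes have overlapping horizontal or vertical projections. Each is therefore independent of all but $O(nh)$ others. By discrete orthogonality, $n_0^{-1}\sum_i\varphi(t_i)^2=\|\varphi\|^2$. So the regular indices contribute $O((h\delta^2+\Lambda^2n^{-2})\|\varphi\|^2)$ to the second moment of $n_0^{-1}\sum_i\varphi(t_i)\{\hat H_i-H(u_i)\}$.

There are $O(nh)$ other indices, and for each of them $u_i$ is within $O(h)$ of the regular point that is used. Since $\mathbb E\{H(u)-H(u')\}^2\lesssim|u-u'|/n$, their errors are $O(\Lambda\delta)$ in $L^2$. By Cauchy–Schwarz they contribute $O(\Lambda^2h\delta^2\|\varphi\|^2)$. Note that $h\delta^2=n^{-5/3}$.

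It remains to bound $\int H\,d\omega$, where $\omega$ is the signed measure with masses $\varphi(t_i)/n_0$ at the $u_i$, minus $\varphi(u)\,du$. Its total mass is zero, and its mass on any interval is
$$O(\Lambda n^{-1/2}\|\varphi\|_\infty+n^{-1}\|\varphi'\|)=O(\Lambda n^{-1/3}\|\varphi\|).$$
Here we used $\|\varphi\|_\infty\lesssim\sqrt K\|\varphi\|$ and $\|\varphi'\|\lesssim K\|\varphi\|$. Given $N_2$, the integral is the average of $N_2$ independent centred terms $2\theta\int c_\theta(V_l,u)\,d\omega(u)$. By (2), each term is the sum of the masses of three intervals. The second moment is thus $O(\Lambda^2n^{-5/3}\|\varphi\|^2)$. ∎

We now complete the upper bound. The coefficients $b_k=\int bs_k=(\pi k)^{-1}\int\varphi_k\,dG$ are centred and uncorrelated, with $\mathbb Eb_k^2\lesssim1/(nk^2)$. For fixed $v$, the series $\sum_kb_ks_k(v)$ converges to $b(v)$ in mean square. By (4), $\int\varphi_kH=2b_k\sin\pi k\theta$.

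Since $K|\sin\pi k\tilde\theta-\sin\pi k\theta|\le k/2$, we have
$$\sin^{-2}\pi k\tilde\theta\lesssim K^2w_k\quad(k\in\mathcal K),\qquad k^{-2}\lesssim w_k\quad(k\notin\mathcal K).$$
For $k\in\mathcal K$, the ratio $\gamma_k=\sin\pi k\theta/\sin\pi k\tilde\theta$ satisfies $|\gamma_k-1|\le\pi K|\tilde\theta-\theta|\lesssim\min(1,\Lambda\sqrt h)$.

Put $\psi_v=\sum_{k\in\mathcal K}s_k(v)\varphi_k/(2\sin\pi k\tilde\theta)$, so that $\|\psi_v\|^2\lesssim K^2S$. Then
$$\hat b(v)-b(v)=\Big\{\hat J(\psi_v)-\int\psi_vH\Big\}+\sum_{k\in\mathcal K}(\gamma_k-1)b_ks_k(v)-\sum_{k\notin\mathcal K}b_ks_k(v).$$
The three terms have second moments $O(\Lambda^2S/n)$, $O(\Lambda^2h/n)$ and $O(S/n)$. By Lemma A.1, all three are $O(\Lambda^2S/n)$.

Applying Lemma A.2 to $\partial\psi_v/\partial v$ gives, for every real $v$,
$$\mathbb E\,\hat b'(v)^2\lesssim\Lambda^2K^2S/n+K/n\lesssim\Lambda^2K^2S/n.$$
Outside a negligible event $|G(v)-v|\le h$, and then $|\hat b(G(v))-\hat b(v)|\le\int_{v-h}^{v+h}|\hat b'|$. This integral has second moment $O(\Lambda^2S/n)$. Averaging over block $0$, we obtain
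$$\sup_y\mathbb E\{\hat F_0(y)-F_0(y)\}^2+\sup_x\mathbb E\{\hat F_1(x)-F_1(x)\}^2+\mathbb E(\hat\theta-\theta)^2\lesssim S/n. \tag{10}$$
The bound for $\hat F_1$ follows by symmetry, and that for $\hat\theta$ from Lemma A.2 with $\varphi=1$.

Finally, $m(x)$ is (6) with the true $F_0$, $F_1$ and $\theta$. The function $(\theta,u,v)\mapsto\int_v^1c_\theta(s,u)\,ds$ is Lipschitz on $\Theta\times[0,1]^2$. So (10) and Lemma A.1 give the result. ∎

### Proof of Theorem 3.1: lower bound

Fix $\theta$ and an estimator with maximal risk $R$. We may assume that it is nonrandomized and takes values in $[0,1]$.

*Step 1: a perturbation of the response margin.* By (5),
$$\kappa(u):=\frac d{du}\int v\,c_\theta(v,u)\,dv=\frac{v_+(u)-v_-(u)}{2\theta}\asymp1\quad\text{on }[1/4,3/4].$$
Define
$$L_u(B)=\kappa(u)B(u+\theta)-\int_0^1B(v)c_\theta(v,u)\,dv.$$
For $B=s_k$ the integral is $O(1/k)$. Hence $\int_{1/4}^{3/4}L_u(s_k)^2du\gtrsim1$ for $k\ge k_0$, where $k_0$ depends only on $\theta_*$. Since $w_{k_0k}\ge w_k/k_0^2$, Lemma A.1 gives $\sum_{k_0\le k\le K}w_k\ge S/k_0^2-2h\gtrsim S$. We can therefore choose $u_*\in[1/4,3/4]$ such that
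$$S_*:=\sum_{k\le K}w_kL_{u_*}(s_k)^2\gtrsim S.$$

Let $\bar B=S_*^{-1/2}\sum_{k\le K}w_kL_{u_*}(s_k)s_k$. Then $L_{u_*}(\bar B)=S_*^{1/2}$ and, by (4), $\|\bar B'\|^2+K^2\|D\bar B\|^2\lesssim1$. Consequently $\bar B$ has a bounded Hölder-$1/2$ norm, and $\|D\bar B\|_\infty\lesssim\sqrt K\|D\bar B\|\lesssim\sqrt h$.

Now $D\bar B(0)=2\bar B(\theta)$ and $D\bar B(1)=-2\bar B(1-\theta)$. So $|\bar B|\le C_4\sqrt h$ within distance $2h$ of $\theta$ and of $1-\theta$, for a constant $C_4$. Put $B=\operatorname{sign}(\bar B)(|\bar B|-C_4\sqrt h)_+$. This function is Lipschitz, odd and $2$-periodic, and
$$\|B'\|\lesssim1,\qquad\|DB\|\lesssim h,\qquad\|DB\|_\infty\lesssim\sqrt h,\qquad L_{u_*}(B)=S_*^{1/2}+O(\sqrt h). \tag{11}$$
Furthermore,
$$B(u\pm\theta)=0\quad\text{for }u\in[0,2h]\cup[1-2h,1]. \tag{12}$$

Let $(\Phi_\xi)$ be the flow of the equation $\dot v=B(v)$ on $[0,1]$. Each $\Phi_\xi$ is a continuous distribution function. Draw $(\xi,U_0)$ from the density
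$$\varpi(\xi,u)=\sqrt nK\cos^2(\pi\sqrt n\,\xi/2)\cos^2(\pi K(u-u_*)/2),\qquad|\xi|\le n^{-1/2},\quad|u-u_*|\le h.$$
Independently, draw $(V_i,U_i)$, $1\le i\le n$, from $c_\theta$. Set $Y_i=\Phi_{-\xi}(V_i)$ and
$$M=M(\xi,U_0)=\int_0^1\Phi_{-\xi}(v)\,c_\theta(v,U_0)\,dv.$$

*Step 2: reduction to ranks.* We claim that, for every $\gamma>0$, there is a $[0,1]$-valued function $T$ of $\boldsymbol Y=(Y_1,\dots,Y_n)$ and of the ordering of $U_0,\dots,U_n$ such that
$$\mathbb E(T-M)^2\le R+O(\gamma). \tag{13}$$

For integers $z_0<\dots<z_{N-1}$, put $Q(u)=z_{\lfloor Nu\rfloor}+Nu-\lfloor Nu\rfloor$. Apply the estimator to the pairs $(Y_i,\,Q(U_i)-Q(U_0)+x)$. Given $(\xi,U_0)$, these form a sample from the model, with $F_1(x)=U_0$ and $m(x)=M$. The mean squared error is thus at most $R$.

Let $J_i=\lfloor NU_i\rfloor$. Replace the fractional parts of the $NU_i$ by fresh independent uniform variables. Cell averages of a density converge to it in $L^1$, so for large $N$ this changes the joint law by at most $\gamma$ in total variation. We also take $N$ so large that $M$ varies by at most $\gamma$ on a cell, and that $J=(J_0,\dots,J_n)$ has ties with probability at most $\gamma$. Average the estimator over the fresh variables. By Jensen's inequality, we obtain one function $\bar T$ such that
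$$\mathbb E\{\bar T(z_{J_0},\dots,z_{J_n};\boldsymbol Y)-M\}^2\le R+O(\gamma)$$
for every choice of $z_0<\dots<z_{N-1}$.

For a set $E$ of $n+1$ integers and a tie-free value $j$ of $J$, let $E^j$ list the elements of $E$ in the same relative order as $j$. Colour $E$ by the finite array of the numbers $\mathbb E[\{\bar T(E^j;\boldsymbol Y)-M\}^2\mid J=j]$, rounded to multiples of $\gamma$. There are finitely many colours. By Ramsey's theorem, there are $N$ integers all of whose $(n+1)$-subsets have the same colour. Use them as $z_0,\dots,z_{N-1}$, and fix one such subset $E$. Let $T$ be $\bar T$ evaluated at $E$, listed in the relative order of $U_0,\dots,U_n$. Then (13) holds.

*Step 3: a motion that preserves the data.* For $u\in[0,1]$, define
$$d_\pm(u)=\min\Big\{1,\ \min_{1\le l\le n}\Big(\frac{|U_l-u|}h+\frac{|V_l-v_\pm(U_l)|}\delta\Big)\Big\},\qquad
A(u)=\frac{d_-(u)B(u+\theta)+d_+(u)B(u-\theta)}{d_+(u)+d_-(u)}.$$
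Put $\rho_i=d_+(U_i)+d_-(U_i)$ and $\rho=\min_{0\le i\le n}\rho_i$. On $\{\rho>0\}$, let $W$ be the vector field
$$\dot\xi=1,\qquad\dot U_i=A(U_i)\quad(0\le i\le n),\qquad\dot V_i=B(V_i)\quad(1\le i\le n).$$
It has the following properties.

- It leaves every $Y_i$ fixed.
- It is tangent to the hyperplanes $U_i=U_j$.
- It is tangent to the faces of the unit cube, by (12) and because $B(0)=B(1)=0$.
- It is tangent to the jump sets. Indeed, if $V_i=v_\pm(U_i)$ on a side of slope $\sigma$, then $d_\pm(U_i)=0$, and so $\dot U_i=B(U_i\pm\theta)=\sigma\dot V_i$.

We have $\partial_\xi M=-\int B(\Phi_{-\xi}(v))c_\theta(v,U_0)\,dv$ and $\partial_uM=\{\Phi_{-\xi}(v_+(U_0))-\Phi_{-\xi}(v_-(U_0))\}/(2\theta)$. On the support of $\varpi$, the bounds (11) give
$$\partial_\xi M=-\int B(v)c_\theta(v,u_*)\,dv+O(\sqrt h),\qquad\partial_uM=\kappa(u_*)+O(h),\qquad A(U_0)=B(u_*+\theta)+O(\sqrt h).$$
Because $S\gtrsim h\log n$, it follows that
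$$W\cdot\nabla M=S_*^{1/2}+O(\sqrt h)\gtrsim S^{1/2}. \tag{14}$$

*Step 4: derivatives of $W$.* Let $\mathcal A$ be the set of $l\ge1$ with $\min_\pm|V_l-v_\pm(U_l)|<\delta$. Only these points affect $d_\pm$.

Condition on $U_i\in[2h,1-2h]$ and let $r<1$. If $\rho_i\le r$, there are indices $l_+,l_-\ge1$ with
$$|U_{l_\pm}-U_i|\le rh,\qquad|V_{l_\pm}-v_\pm(U_{l_\pm})|\le r\delta.$$
By (5), $l_+\ne l_-$. An index other than $i$ meets either requirement with probability $O(r^2h\delta)=O(r^2/n)$. The index $i$ does so with probability $O(r\delta)$, and it belongs to $\mathcal A$ with probability $O(\delta)$. Hence
$$P(\rho_i\le r\mid U_i)\lesssim r^3,\qquad P(\rho_i\le r,\ i\in\mathcal A\mid U_i)\lesssim\delta r^3,$$
and therefore
$$\mathbb E(\rho_i^{-2}\mid U_i)\lesssim1,\qquad\mathbb E\{\rho_i^{-2}I(i\in\mathcal A)\mid U_i\}\lesssim\delta. \tag{15}$$
If $U_i\notin[2h,1-2h]$, then $A(U_i)=DB(U_i)=0$ by (12).

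Write $A=B(\cdot-\theta)+\lambda\,DB$ with $\lambda=d_-/(d_++d_-)$. The gradient of $\lambda(U_i)$ has norm at most $\rho_i^{-1}\max_\pm|\nabla d_\pm(U_i)|$. By (15), all first derivatives of $W$ are square integrable.

Let $a_{ij}=\partial\dot U_i/\partial U_j$. Almost everywhere, $a_{ij}=0$ unless $j=i$ or $j\in\mathcal A$. Also, $|\nabla d_\pm(U_i)|\lesssim1/\delta$, and $|\partial d_\pm(U_i)/\partial U_i|\le1/h$ if $i\notin\mathcal A$. With indices running over $1,\dots,n$, it follows that
$$\begin{aligned}\sum_{i,j}a_{ij}a_{ji}&\le\sum_{i\notin\mathcal A}a_{ii}^2+\sum_{i\in\mathcal A}\sum_ja_{ij}^2\\
&\lesssim\sum_i\Big[B'(U_i+\theta)^2+B'(U_i-\theta)^2+\frac{DB(U_i)^2}{\rho_i^2}\Big\{\frac1{h^2}+\frac{I(i\in\mathcal A)}{\delta^2}\Big\}\Big].\end{aligned}$$
By (11) and (15), and since $\delta=h^2$, the expectation is $O(n)$.

Let $W_s$ be the part of $W$ in the $2n$ sample coordinates, and let $\nabla W_s$ be its Jacobian in those coordinates. This matrix is block triangular, because $\dot V_i$ depends on $V_i$ only. Thus
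$$\mathbb E\operatorname{tr}\{(\nabla W_s)^2\}=\mathbb E\sum_{i,j}a_{ij}a_{ji}+n\|B'\|^2\lesssim n. \tag{16}$$
The density of $U_0$ is at most $1/h$, so the same bounds give $\mathbb Ea_{00}^2\lesssim1/h$.

*Step 5: integration by parts.* We first remove the singularity of $W$. The event $\rho\le r<1$ requires either two distinct points within vertical distance $r\delta$ of the edges, or one point that close to both edges. By (5), its probability is at most $C_nr^2$, where $C_n$ may depend on $n$. For small $\epsilon>0$, let $\chi_\epsilon$ be $\log(\rho/\epsilon^2)/\log(1/\epsilon)$, truncated to $[0,1]$. For fixed $n$, as $\epsilon\to0$, we have $\chi_\epsilon\to1$ almost surely and $\mathbb E|\nabla\chi_\epsilon|^2\le C_n'/\log(1/\epsilon)\to0$. So $W^\epsilon=\chi_\epsilon W$ is Lipschitz, has the four properties of Step 3, and converges to $W$ in mean square together with its first derivatives.

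The edges cut the unit square into five convex polygons. Let $\mathcal P$ be a product of $n$ of them, and fix $(\xi,U_0)$. The field $W_s^\epsilon$ is tangent to each facet of the polytope $\mathcal P$. Its component normal to a facet is thus bounded by a multiple of the distance to the hyperplane of that facet. For small $t$, the map $\mathrm{id}+tW_s^\epsilon$ is therefore injective and sends $\mathcal P$ and each facet into itself. It has degree one, so it is onto. Hence $\int_{\mathcal P}\det(\mathrm{Id}+t\nabla W_s^\epsilon)$ does not depend on $t$, and the coefficient of $t^2$ gives
$$\int_{\mathcal P}(\operatorname{div}W_s^\epsilon)^2=\int_{\mathcal P}\operatorname{tr}\{(\nabla W_s^\epsilon)^2\}.$$
The sample density $\Pi=\prod_ic_\theta(V_i,U_i)$ is constant on each $\mathcal P$. Summing over $\mathcal P$, letting $\epsilon\to0$ and using (16), we get $\mathbb E(\operatorname{div}W_s)^2\lesssim n$. The Fisher informations of $\varpi$ in its two coordinates are $\pi^2n$ and $\pi^2K^2$. Therefore
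$$\Xi:=\frac{\operatorname{div}(\varpi W)}\varpi=\partial_\xi\log\varpi+A(U_0)\,\partial_u\log\varpi+a_{00}+\operatorname{div}W_s
\quad\text{satisfies}\quad\mathbb E\,\Xi^2\lesssim n. \tag{17}$$

Let $f$ be Lipschitz, with bounded support in $\xi$. By Step 3, the flow of $fW^\epsilon$ preserves the domain and the functions $T$ and $\Pi$. Change variables along this flow and differentiate at time zero. This yields
$$\int T\,\Pi\operatorname{div}(fW^\epsilon)=0,\qquad\int\Pi\operatorname{div}(fW^\epsilon)=0.$$
Take $f=\varpi$ in the first identity and $f=M\varpi$ in the second, and let $\epsilon\to0$. We obtain $\mathbb E\{(T-M)\Xi\}=\mathbb E(W\cdot\nabla M)$. By Cauchy–Schwarz, (14) and (17),
$$\mathbb E(T-M)^2\gtrsim S/n.$$
Letting $\gamma\to0$ in (13) and applying Lemma A.1 completes the proof. ∎

### Proof of Corollary 3.2

With $\ell$ as in Lemma A.1, Theorem 3.1 says that $nR_n(\theta)\asymp\ell^{-2}+K^{-1}\log K$.

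If $\theta=p/q$, then $\langle k\theta\rangle\ge1/q$ unless $q$ divides $k$. So $\ell=q$ once $K\ge q^2$, which proves part 1.

If $\theta$ is irrational, then $\ell\to\infty$. For $a>\mu$, the numbers $k^{a-1}\langle k\theta\rangle$ are bounded away from zero, so $\ell$ is at least a constant times $K^{1/a}$. For $1<a<\mu$, take $q$ with $\langle q\theta\rangle<q^{1-a}$ and $n=\lceil q^{3a}\rceil$. Then $\ell\le2K^{1/a}$ for infinitely many $n$. This proves part 2.

Part 3 follows from $\ell_k^2\ge Kk\langle k\theta\rangle$ for $k\le K$, and $\ell_k\ge K$ for $k>K$. For almost every $\theta$ we also use the Borel–Cantelli lemma, which gives $\inf_kk(\log2k)^{1+a}\langle k\theta\rangle>0$ for all $a>0$. ∎

### Proof of Theorem 3.3

For the upper bound, keep the $\lfloor n/3\rfloor$ observations with the smallest second covariate, and condition on the second covariates. Except on an event of exponentially small probability, the retained pairs $(Y_i,X_{i,1})$ are an i.i.d. sample with copula (2) and margins $F_0,F_1$. Compute $\hat F_0$, $\hat F_1$ and $\hat\theta$ from them and substitute in (8). The claim follows from (10), since $r_{\lfloor n/3\rfloor}\asymp r_n$.

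For the lower bound, fix $F_2$ and modify the lower bound proof of Theorem 3.1 as follows.

In $\kappa$, $L_u$ and $M$, replace $c_\theta$ by $p_\theta$. Now $\kappa=(1-\theta)/3$ and $\int s_k(v)p_\theta(v,u)\,dv=O(1/k)$, so Step 1 and (14) still hold. In Step 2, append the second covariates to $\boldsymbol Y$. In the remaining steps, condition on them. Each pair $(V_i,U_i)$ then has a known density, either $c_\theta$ or $p_\theta$.

Use only pairs of the first kind in $d_\pm$, $\mathcal A$, $W_s$ and $\Pi$. There are at most $n$ of them, so the bounds of Step 4 persist. Pairs of the second kind also move by $\dot U_i=A(U_i)$ and $\dot V_i=B(V_i)$. Their densities are smooth and at least $\theta_*$, and we include them as factors in $\varpi$. Each such pair adds to $\Xi$ the term
$$\frac{\partial_u(p_\theta A)+\partial_v(p_\theta B)}{p_\theta}(V_i,U_i).$$
Given the pairs of the first kind, $A$ is almost surely Lipschitz, and both $A$ and $B$ vanish at $0$ and $1$. The added terms are therefore conditionally independent and centred. By (11) and (15), each has second moment $O(1)$. Thus (17) still holds, and the proof ends as before. ∎

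### Proof of Theorem 4.1

Let $u$ be the value of $F_1$ at the point of interest, and $\check u$ its estimate. In model (2) the density has bounded variation in $v$, so
$$\check m=\int v\,c_{\check\theta}(v,\check u)\,dv+\int\{\check F_0^{-1}(v)-v\}\,c_{\check\theta}(v,\check u)\,dv+O_p(1/n).$$
The first integral equals $(2\check\theta)^{-1}\int_{\check u-\check\theta}^{\check u+\check\theta}\tau$, which is continuously differentiable in $(\check\theta,\check u)$. In the second, $c_{\check\theta}(\cdot,\check u)\to c_\theta(\cdot,u)$ in $L^1$, in probability. Also, $\check F_0^{-1}(v)-v=v-\check F_0(v)+o_p(n^{-1/2})$ uniformly in $v$. Hence $\check m$ is asymptotically linear, with an influence function of the form
$$\kappa(u)I(U\le u)+f_u(V)+a_u\eta,$$
where $\kappa(u)>0$, $f_u$ is bounded and $a_u$ is a constant. In model (7), Theorem 3.2 of NEB gives asymptotic linearity under their Assumptions A–C. Its influence function has the same form, with $\kappa=(1-\theta)/3$.

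Suppose that the influence function vanishes almost surely for two values $u\ne u'$. Eliminating $\eta$ shows that a nontrivial linear combination of $I(U\le u)$ and $I(U\le u')$ is almost surely a function of $V$. The density of $(V,U)$ is positive near the diagonal, so this combination must be almost everywhere constant. That is impossible for distinct $u,u'\in(0,1)$. ∎

## References

X. Chen, Y. Fan, and V. Tsyrennikov. Efficient estimation of semiparametric multivariate copula models. *Journal of the American Statistical Association*, 101:1228–1240, 2006.

R. M. Cooke and R. Waij. Monte Carlo sampling for generalized knowledge dependence with application to human reliability. *Risk Analysis*, 6:335–343, 1986.

H. Dette and P. Dörr. Testing for correct model specification in copula regression models. arXiv:2607.14930, 2026.

H. Dette, R. Van Hecke, and S. Volgushev. Some comments on copula-based regression. *Journal of the American Statistical Association*, 109:1319–1324, 2014.

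T. S. Ferguson. A class of symmetric bivariate uniform distributions. *Statistical Papers*, 36:31–40, 1995.

R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

F. John. The Dirichlet problem for a hyperbolic equation. *American Journal of Mathematics*, 63:141–154, 1941.

I. M. Johnstone and M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, 32:1781–1804, 2004.

A. P. Korostelev and A. B. Tsybakov. *Minimax Theory of Image Reconstruction*. Springer, 1993.

P. Miloš and R. Peled. Delocalization of two-dimensional random surfaces with hard-core constraints. *Communications in Mathematical Physics*, 340:1–46, 2015.

S. Moran, M. Snir, and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32:938–949, 1985.

T. Nagler and T. Vatter. Solving estimating equations with copulas. *Journal of the American Statistical Association*, 119:1168–1180, 2024.

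H. Noh, A. El Ghouch, and T. Bouezmarni. Copula-based regression estimation and inference. ISBA Discussion Paper 2012/10, Université catholique de Louvain, 2012. Published in *Journal of the American Statistical Association*, 108:676–688, 2013. Numbering refers to the discussion paper.

H. Noh, A. El Ghouch, and I. Van Keilegom. Semiparametric conditional quantile estimation through copula-based multivariate models. *Journal of Business & Economic Statistics*, 33:167–178, 2015.

M. Reiß and L. Selk. Efficient estimation of functionals in nonparametric boundary models. *Bernoulli*, 23:1022–1055, 2017.

T. Richthammer. Translation-invariance of two-dimensional Gibbsian point processes. *Communications in Mathematical Physics*, 274:81–122, 2007.
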